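# A Short Proof of Error Control for e-Filter in Multiple Testing of Partial Conjunction Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial conjunction (PC) hypotheses formalize the claim that a finding recurs in several studies. The e-Filter procedure of Dey, Banerjee, Bhuyan and Majumdar tests many PC hypotheses when the studies are dependent. Its main theorem gives finite-sample control of the familywise and per-family error rates. The existing proof builds an auxiliary threshold for each hypothesis and compares it with the threshold actually used. We give a proof that needs no such thresholds. The procedure's error estimate, restricted to the true nulls and normalized, is the distribution function of a maximum of two random variables, and the theorem follows from the probability integral transform. The hypotheses are unchanged, and the bound improves from $\alpha$ to $\kappa\alpha$, where $\kappa<1$ is the calibration parameter. We also prove asymptotic false discovery rate control without two of the four original assumptions, and correct two accompanying statements.

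## 1 Introduction

A scientific claim gains credibility when several studies support it. The partial conjunction (PC) framework of Benjamini and Heller (2008) turns this requirement into a testing problem; see Bogomolov and Heller (2023) for a review. When thousands of features are tested, as in genetics, ordinary multiplicity corrections of PC $p$-values have little power. AdaFilter (Wang et al., 2022) recovers power by correcting only for the features that pass a filter. It and its refinements (Tran, 2025, 2026) are designed for independent studies. To allow for dependence, such as that caused by shared participants, Dey et al. (2025) introduced e-Filter, which filters on the scale of $e$-values. Their main theorem, Theorem 1 of their paper, states that e-Filter controls the familywise error rate (FWER) and the per-family error rate (PFER) at level $\alpha$ for any number of features.

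This paper gives a simpler proof of that theorem. We exhibit a random distribution function $G$ such that every falsely rejected PC $p$-value $S_j$ satisfies $G(S_j)\le\kappa\alpha/m_0$, where $m_0$ is the number of true nulls. One stochastic comparison shows that the values $G(S_j)$ are valid $p$-values on average over the true nulls. Adding up the probabilities, as for the Bonferroni procedure, finishes the proof. The whole argument consists of inequality (4) and Sections A.1 and A.2 of the supplement. It uses no result from the filtering literature.

The function $G$ also handles the false discovery rate (FDR). It yields a finite-sample bound, and it yields the asymptotic FDR control in Theorem 3 of Dey et al. without their assumptions on limiting distributions. Two of their other claims do not hold as printed: the constant in their Theorem 2, and the convergence of the threshold in their Theorem 3. Section 4 gives corrected versions and Section 5 gives counterexamples.

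## 2 Multiple testing of partial conjunction hypotheses

### 2.1 Problem setup

Each of $n$ studies examines the same $m$ features. Study $i$ reports a valid $p$-value $P_{ij}$ for a base null hypothesis $H_{0ij}$ about feature $j$. For $2\le r\le n$, the PC null $H_{0j}^{r/n}$ says that fewer than $r$ of $H_{01j},\dots,H_{0nj}$ are false. Write $\mathcal H_0$ for the set of indices of true PC nulls and $m_0$ for its size. No false rejection is possible when $m_0=0$, so we take $m_0\ge1$.

If a procedure makes $R$ rejections, of which $V$ lie in $\mathcal H_0$, then
$$
\mathrm{FWER}=\mathrm{pr}(V\ge1),\qquad \mathrm{PFER}=E(V),\qquad \mathrm{FDP}=\frac{V}{\max(R,1)},\qquad \mathrm{FDR}=E(\mathrm{FDP}).
$$

A filtering procedure reduces the column $\boldsymbol P_j=(P_{1j},\dots,P_{nj})$ to a filtering statistic $F_j$ and a selection statistic $S_j$ with
$$
0\le F_j\le S_j\le1. \tag{1}
$$
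In Dey et al. (2025), $S_j$ is a PC $p$-value computed from the $n-r+1$ largest entries of $\boldsymbol P_j$, and $F_j$ is computed from the remaining entries. For $n=r=2$ one may take the maximum and the minimum. Our arguments apply to any functions of $\boldsymbol P_j$ that satisfy (1).

### 2.2 The conventional argument

The simplest earlier proof known to us is the leave-one-out argument for Theorem 4.2 of Wang et al. (2022). Dey et al. (2025, Section A.2) adapt it to e-Filter, and Tran (2025, Appendix A) gives a detailed version for AdaFilter. It starts from an inequality between the null distributions of $S_j$ and $F_j$, called conditional validity, and proceeds in five steps.

1. For each $j$, define an auxiliary threshold $\gamma_j$ by forcing feature $j$ through the filter.
2. Show that $\gamma_j$ never exceeds the actual threshold.
3. Show that the two thresholds agree when feature $j$ passes the filter.
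4. Apply conditional validity at the random point $\gamma_j$.
5. Return to the actual threshold, and use the fact that this supremum satisfies its own defining constraint.

Our proof shares two ingredients with this one. These are the inequality between the marginal distributions and the observation that, by (1), a feature contributes exactly one to its own filter count. It does not construct or compare thresholds, and it does not need the supremum to be attained.

### 2.3 The probability integral transform and compound $p$-values

If a random variable $Y$ has distribution function $G$, continuous or not, then
$$
\mathrm{pr}\{G(Y)\le u\}\le u\qquad(u\ge0). \tag{2}
$$
Indeed, $\{y:G(y)\le u\}$ is either empty or an increasing countable union of half-lines $(-\infty,y]$, each of probability $G(y)\le u$.

Statistics that satisfy such a bound on average over the true nulls are called compound $p$-values (Armstrong, 2022; Ignatiadis et al., 2024). One way to obtain them is to evaluate the average null distribution function at each test statistic (Barber and Samworth, 2026, Proposition 7). We use this idea conditionally on the data, for auxiliary variables introduced below.

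## 3 The e-Filter procedure

### 3.1 Motivation

Fix $\kappa\in(0,1)$. Up to a constant, e-Filter estimates the number of false discoveries at a cutoff $x$ by $x^{1-\kappa}$ times the number of filtering statistics below $x$. Counting only true nulls and normalizing gives
$$
G(x)=x^{1-\kappa}\,\frac{N(x)}{m_0},\qquad N(x)=\sum_{h\in\mathcal H_0}\mathbb I(F_h\le x),\qquad 0\le x\le1. \tag{3}
$$
Both factors of $G$ are distribution functions on $[0,1]$. Their product is therefore the distribution function of the larger of two independent draws. This observation makes (2) applicable.

The product of a selection statistic and a filter count already appears, as a computational device, in the adjusted $p$-values of Wang et al. (2022) and in Definition 2 of Dey et al. (2025). To our knowledge, its use as a distribution function to prove error control is new.

### 3.2 Formal definitions

Let $\varphi(x)=\kappa x^{\kappa-1}$ be the power calibrator (Vovk and Wang, 2021), with the conventions $\varphi(0)=1/0=\infty$ and $1/\infty=0$. For $\gamma\ge0$ put
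$$
A(\gamma)=\sum_{j=1}^m\mathbb I\{\varphi(F_j)>1/\gamma\},\qquad B(\gamma)=\sum_{j=1}^m\mathbb I\{\varphi(S_j)>1/\gamma\}.
$$

**Definition 1** (Dey et al., 2025).

1. *(e-Filter PFER, $\alpha>0$.)* Call $\gamma\in[0,\alpha]$ feasible if $\gamma A(\gamma)\le\alpha$.
2. *(e-Filter FDR, $0<\alpha<1$.)* Call $\gamma\in[0,\alpha]$ feasible if $\gamma A(\gamma)\le\alpha\max\{B(\gamma),1\}$.

In either case, let $\gamma_e$ be the supremum of the feasible values, and reject $H_{0j}^{r/n}$ when $\varphi(S_j)>1/\gamma_e$.

Equivalently, $H_{0j}^{r/n}$ is rejected when $\varphi(S_j)>1/\gamma$ for some feasible $\gamma$. This inequality says that $S_j^{1-\kappa}<\kappa\gamma$. Since $\varphi$ is decreasing, it also gives $N(S_j)\le A(\gamma)$. Hence
$$
\varphi(S_j)>1/\gamma\quad\Longrightarrow\quad m_0\,G(S_j)\le\kappa\gamma A(\gamma). \tag{4}
$$

## 4 Theory

### 4.1 An upper bound on $\sum_{j\in\mathcal H_0}\mathrm{pr}\{G(S_j)\le u\}$

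We work under Assumptions 1 and 2 of Dey et al. (2025).

**Assumption 1.** There are constants $d_1\ge1$ and $0<d_2<1$ such that, for all $j\in\mathcal H_0$ and $x\in(0,1)$,
$$
\mathrm{pr}(S_j\le x)\le x^{d_1}\qquad\text{and}\qquad\mathrm{pr}(F_j\le x)\ge x^{d_2}.
$$

**Assumption 2.** The columns $\boldsymbol P_1,\dots,\boldsymbol P_m$ are independent.

Nothing further is assumed about dependence within a column. As in their paper, $\kappa\in(0,1)$ is any value with $\kappa\ge\kappa^*=\max(0,d_2-d_1+1)$, so that
$$
1-\kappa+d_2\le d_1. \tag{5}
$$

**Proposition 1.** *Suppose Assumptions 1–2 hold and $\kappa\ge\kappa^*$. Then for every $u\ge0$,*
$$
\sum_{j\in\mathcal H_0}\mathrm{pr}\{G(S_j)\le u\}\le m_0u.
$$

### 4.2 FWER / PFER and FDR control for finite $m$

The main theorem follows by taking $u=\kappa\alpha/m_0$.

**Theorem 1.** *Suppose Assumptions 1–2 hold and $\kappa\ge\kappa^*$. Then e-Filter PFER satisfies*
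$$
\mathrm{FWER}\le\mathrm{PFER}\le\kappa\alpha<\alpha.
$$

Using Proposition 1 at multiples of the same value gives an FDR bound.

**Theorem 2.** *Under the same conditions, e-Filter FDR satisfies $\mathrm{FDR}\le\kappa\alpha\,C(m)$, where $C(m)=\sum_{k=1}^m1/k$.*

Both proofs allow ties and atoms. They use independence only among the columns in $\mathcal H_0$, so the other columns may depend arbitrarily on these and on each other.

Theorem 2 of Dey et al. states the bound $\alpha^{1+d_1}C(m)$. The last display of its proof evaluates $\mathrm{pr}(F_j<x)$ as $x^{d_1}$, whereas Assumption 1 makes this probability at least $x^{d_2}$. Example 1 shows that the stated bound can fail.

### 4.3 Asymptotic FDR control

The factor $C(m)$ disappears in the limit, with no further distributional assumptions.

**Theorem 3.** *Suppose Assumptions 1–2 hold, with $d_1$, $d_2$, $\alpha$ and $\kappa\ge\kappa^*$ fixed. If $m_0\to\infty$, then e-Filter FDR satisfies $\limsup\mathrm{FDR}\le\kappa\alpha$.*

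This contains the error-control conclusion of Theorem 3 of Dey et al. It also covers sparse signals, where $m_0/m\to1$.

Their theorem additionally identifies the limits of the threshold and the FDP. For this we need their Assumption 3 and an amended form of their Assumption 4.

**Assumption 3.** As $m\to\infty$, $m_0/m\to\pi_0\in(0,1)$. For every $x$, the averages of $\mathrm{pr}(F_j<x)$ and $\mathrm{pr}(S_j<x)$ over $j\in\mathcal H_0$ converge to $\tilde F_0(x)$ and $\tilde S_0(x)$. The averages over $j\notin\mathcal H_0$ converge to $\tilde F_1(x)$ and $\tilde S_1(x)$.

For $\gamma\in[0,1]$, let $x_\gamma=\varphi^{-1}(1/\gamma)=(\kappa\gamma)^{1/(1-\kappa)}$, and put
$$
\begin{aligned}
a(\gamma)&=\pi_0\tilde F_0(x_\gamma)+(1-\pi_0)\tilde F_1(x_\gamma),\\
b_0(\gamma)&=\pi_0\tilde S_0(x_\gamma),\\
b(\gamma)&=b_0(\gamma)+(1-\pi_0)\tilde S_1(x_\gamma).
\end{aligned}
$$
Set $f(\gamma)=\gamma a(\gamma)/b(\gamma)$ when $b(\gamma)>0$, and $f(\gamma)=0$ otherwise. Let $\gamma_\infty=\sup\{\gamma:f(\gamma)\le\alpha\}$.

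**Assumption 4.**

(a) $f$ is strictly increasing on $(\gamma_\infty-\delta,\gamma_\infty]$ for some $0<\delta<\gamma_\infty$.

(b) $b_0$ and $b$ are continuous at $\gamma_\infty$.

(c) $\gamma\,a(\gamma-)>\alpha\,b(\gamma+)$ for every $\gamma\in(\gamma_\infty,\alpha]$.

Parts (a) and (b) are the conditions of Dey et al. as their proof requires them: monotonicity is strict, and $\tilde S_0,\tilde S_1$ are continuous at $x_{\gamma_\infty}$, where the limit is evaluated. Part (c) is an addition. It holds automatically at points where $a$ and $b$ are continuous, and Example 2 shows that it cannot simply be dropped.

**Proposition 2.** *Suppose Assumptions 1–4 hold and $\kappa\ge\kappa^*$. Then, as $m\to\infty$, e-Filter FDR satisfies*
$$
\gamma_e\overset{p}{\to}\gamma_\infty\qquad\text{and}\qquad\mathrm{FDP}\overset{p}{\to}\frac{b_0(\gamma_\infty)}{b(\gamma_\infty)}\le\kappa\alpha.
$$

## 5 Examples: FDR control

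In both examples $n=r=2$, $F_j=\min(P_{1j},P_{2j})$ and $S_j=\max(P_{1j},P_{2j})$. For each $j\in\mathcal H_0$, the base null is false in study 1 and true in study 2.

**Example 1 (The bound $\alpha^{1+d_1}C(m)$).** Let all PC nulls be true, with $\boldsymbol P_j=(U_j^4,U_j)$ for independent standard uniform variables $U_j$. Assumptions 1–2 hold with $d_1=1$ and $d_2=1/4$. Take $\kappa=\kappa^*=1/4$. The value $\gamma=\alpha/m$ is always feasible, so
$$
\mathrm{FDR}=\mathrm{pr}(R\ge1)\ge\mathrm{pr}\{\varphi(U_1)>m/\alpha\}=\{\alpha/(4m)\}^{4/3}.
$$
For each $m$, this exceeds $\alpha^2C(m)$ when $\alpha$ is small enough. For $m=1$ it does so whenever $\alpha<1/16$, which includes $\alpha=0.05$.

**Example 2 (A threshold that does not converge to $\gamma_\infty$).** Take $d_1=1$ and $d_2=\kappa=1/2$. For odd $j$, let the PC null be true and $\boldsymbol P_j=(0,1)$. For even $j$, let it be false and $\boldsymbol P_j=(0,T_j)$, where the $T_j$ are independent and uniform on the three points $\{0,x_{\alpha/3},1\}$. Assumptions 1–3 hold, and
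$$
f(\gamma)=6\gamma\quad(0<\gamma\le\alpha/3),\qquad f(\gamma)=3\gamma\quad(\alpha/3<\gamma\le1).
$$
Thus $\gamma_\infty=\alpha/6$, and $f$ is strictly increasing to its left. The functions $\tilde S_0$ and $\tilde S_1$ are continuous both at $\gamma_\infty$ and at $x_{\gamma_\infty}$. So all the assumptions of Dey et al. hold.

Let $D$ be the number of even $j\le m$ with $T_j<1$. If $D>m/3$, then $\gamma=\alpha D/m$ has $A(\gamma)=m$ and $B(\gamma)=D$. This value is feasible, so $\gamma_e>\alpha/3$. By the central limit theorem, $\mathrm{pr}(D>m/3)\to1/2$. Hence $\gamma_e$ does not converge in probability to $\alpha/6$.

## 6 Discussion

The argument is not specific to e-Filter. For AdaFilter, with its statistics truncated at 1, conditional validity reads $\mathrm{pr}(S_j\le x)\le x\,\mathrm{pr}(F_j\le x)$ (Wang et al., 2022, Lemma 4.1). Replacing $x^{1-\kappa}$ by $x$ in our proofs derives the PFER bound $\alpha$ and the FDR bound $\alpha C(m)$ from that inequality.

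Two limitations should be kept in mind. *First*, the value of $\kappa$ must be fixed in advance and satisfy (5). Like the original theorems, ours do not cover choosing $\kappa$ to maximize the observed number of rejections. *Second*, the function $G$ ignores the false nulls that pass the filter. This is why their dependence is unrestricted in Theorems 1 and 2. It also means that we do not recover the refinement of Tran (2025, Theorem 2.1) for AdaFilter, which involves the proportion of true nulls among the retained features.

A natural next question is whether a similar representation simplifies the analysis of the Šidák-type procedures of Tran (2026).

# Supplementary Material

Sections A.1 and A.2 prove the main theorem. Sections A.3–A.5 prove the FDR results and are not needed for it.

## A Proofs of the statements in Section 4

### A.1 Proof of Proposition 1

Let $W$ be independent of the data, with distribution function $x^{1-\kappa}$ on $[0,1]$, and put $Y_j=\max(W,F_j)$. For $j\in\mathcal H_0$ and $x\in(0,1)$, Assumption 1 and (5) give
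$$
\mathrm{pr}(S_j\le x)\le x^{d_1}\le x^{1-\kappa}\,\mathrm{pr}(F_j\le x)=\mathrm{pr}(Y_j\le x). \tag{6}
$$
So $S_j$ is stochastically larger than $Y_j$. Both lie in $[F_j,1]$, where $G$ agrees with the function
$$
x\longmapsto\frac{x^{1-\kappa}}{m_0}\Big\{1+\sum_{h\in\mathcal H_0\setminus\{j\}}\mathbb I(F_h\le x)\Big\}.
$$
This function is nondecreasing on $[0,1]$ and, by Assumption 2, independent of $(S_j,Y_j)$. Hence $\mathrm{pr}\{G(S_j)\le u\}\le\mathrm{pr}\{G(Y_j)\le u\}$.

Now draw $J$ uniformly from $\mathcal H_0$, independently of everything else. Given the data, $Y_J=\max(W,F_J)$ has distribution function $G$. Applying (2) conditionally on the data,
$$
\sum_{j\in\mathcal H_0}\mathrm{pr}\{G(S_j)\le u\}\le m_0\,\mathrm{pr}\{G(Y_J)\le u\}\le m_0u.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

By (4) and feasibility, every rejected $j$ has $G(S_j)\le\kappa\alpha/m_0$. Proposition 1 therefore gives $\mathrm{pr}(V\ge1)\le E(V)\le\kappa\alpha$. $\blacksquare$

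### A.3 Proof of Theorem 2

If $j$ is rejected, then $\varphi(S_j)>1/\gamma$ for some feasible $\gamma$, and $1\le B(\gamma)\le R$. By (4),
$$
m_0\,G(S_j)\le\kappa\alpha R. \tag{7}
$$
The rest is the summation argument of Benjamini and Yekutieli (2001), which Armstrong (2022) extended to compound $p$-values.

Let $V_k$ be the number of $j\in\mathcal H_0$ with $m_0G(S_j)\le\kappa\alpha k$. It is nondecreasing in $k$, and $E(V_k)\le\kappa\alpha k$ by Proposition 1. When $R\ge1$, we have $V\le V_R$ by (7), and $1/R=1/m+\sum_{k=R}^{m-1}1/\{k(k+1)\}$. Hence
$$
\mathrm{FDP}\le\frac{V_m}{m}+\sum_{k=1}^{m-1}\frac{V_k}{k(k+1)},
$$
which also holds when $R=0$. The right side has expectation at most $\kappa\alpha\{1+\sum_{k=1}^{m-1}1/(k+1)\}=\kappa\alpha\,C(m)$. $\blacksquare$

### A.4 Proof of Theorem 3

Fix $\varepsilon\in(0,1)$. For integers $k\ge0$, put $t_k=(\varepsilon/m_0)(1-\varepsilon)^{-k}$ and $\mu_k=m_0t_k^{d_2}$. Let $\mathcal E$ be the event that $S_j\ge t_0$ for all $j\in\mathcal H_0$, and that $N(t_k)\ge(1-\varepsilon)\mu_k$ whenever $t_k\le1$.

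Each such $N(t_k)$ is a sum of independent indicators. Its mean is at least $\mu_k$, and its variance is at most its mean. Chebyshev's inequality and a union bound give
$$
\mathrm{pr}(\mathcal E^c)\le m_0t_0^{d_1}+\sum_{k\ge0}\frac1{\varepsilon^2\mu_k}\le\varepsilon+\frac{m_0^{\,d_2-1}}{\varepsilon^{2+d_2}\{1-(1-\varepsilon)^{d_2}\}}. \tag{8}
$$

On $\mathcal E$, rounding $x$ down to the nearest $t_k$ shows that $N(x)\ge(1-\varepsilon)^2m_0x^{d_2}$ for all $x\in[t_0,1]$. By (5), it follows that $G(S_j)\ge(1-\varepsilon)^2S_j^{d_1}$ for all $j\in\mathcal H_0$. So on $\mathcal E$, by (7), every rejected $j\in\mathcal H_0$ satisfies
$$
S_j^{d_1}\le cR,\qquad c=\frac{\kappa\alpha}{(1-\varepsilon)^2m_0}.
$$

We finish with the standard substitution for step-up procedures, which also underlies Lemma 4 of Dey et al. Let $R_j$ be the number of rejections after $(F_j,S_j)$ is replaced by $(0,0)$. Then $R_j$ is independent of $S_j$, and $R_j\ge1$ because $\alpha/m$ is always feasible.

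The replacement leaves $A(\gamma)$ and $B(\gamma)$ unchanged for all $\gamma>1/\varphi(S_j)$. If $j$ is rejected, this range contains a feasible value, so the threshold is unchanged and $R_j=R$. Since $\mathrm{pr}(S_j^{d_1}\le y)\le y$ for $j\in\mathcal H_0$ and all $y\ge0$,
$$
\mathrm{FDR}\le\mathrm{pr}(\mathcal E^c)+\sum_{j\in\mathcal H_0}E\left\{\frac{\mathbb I(S_j^{d_1}\le cR_j)}{R_j}\right\}\le\mathrm{pr}(\mathcal E^c)+\frac{\kappa\alpha}{(1-\varepsilon)^2}.
$$
Because $d_2<1$, the last term of (8) vanishes as $m_0\to\infty$. Letting $\varepsilon\downarrow0$ completes the proof. $\blacksquare$

### A.5 Proof of Proposition 2

We bracket the threshold between fixed values, in the spirit of Storey et al. (2004). Let $B_0(\gamma)$ be the part of the count $B(\gamma)$ that comes from $\mathcal H_0$. The three counts $A$, $B$ and $B_0$ are nondecreasing. At a fixed $\gamma$, each has variance at most $m$. Assumption 3 therefore gives $A/m\to a$, $B/m\to b$ and $B_0/m\to b_0$ pointwise in probability.

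*Lower bound.* Take $\gamma\in(\gamma_\infty-\delta,\gamma_\infty)$. By Assumption 4(a) and the definition of $\gamma_\infty$, we have $0<f(\gamma)<\alpha$. Thus $b(\gamma)>0$ and $\gamma a(\gamma)<\alpha b(\gamma)$. Since $b\le a$, we also have $\gamma<\alpha$. So $\gamma$ is feasible with probability tending to one.

*Upper bound.* Fix $\varepsilon>0$. By Assumption 4(c), each point of the compact set $[\gamma_\infty+\varepsilon,\alpha]$ lies in an interval $(s,t)\subset(0,1)$ with $s\,a(s)>\alpha\,b(t)$. With probability tending to one, $sA(s)>\alpha\max\{B(t),1\}$, and then no point of $(s,t)$ is feasible. Finitely many such intervals cover the set, so $\mathrm{pr}(\gamma_e\le\gamma_\infty+\varepsilon)\to1$.

Together these bounds give $\gamma_e\overset p\to\gamma_\infty$. With probability tending to one, $V=B_0(\gamma_e)$ and $R=B(\gamma_e)$ therefore lie between the corresponding counts at $\gamma_\infty\pm\varepsilon$, for any small $\varepsilon>0$. Assumption 4(b) now gives $V/m\overset p\to b_0(\gamma_\infty)$ and $R/m\overset p\to b(\gamma_\infty)>0$, which identifies the limit of the FDP.

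Finally, taking left limits in (6) at $x_\gamma$ and averaging over $\mathcal H_0$ gives $b_0(\gamma)\le\kappa\gamma a(\gamma)$. For $\gamma\in(\gamma_\infty-\delta,\gamma_\infty)$, the right side is less than $\kappa\alpha\,b(\gamma)$. Letting $\gamma\uparrow\gamma_\infty$ yields $b_0(\gamma_\infty)\le\kappa\alpha\,b(\gamma_\infty)$. $\blacksquare$
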